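# Information Limits of Transported Quadrature Rules

Claude

*Autonomous unpublished manuscript*

### Exact Asymptotic Errors of Scrambled Halton Points for Large Random Mixtures

**Abstract.** Transport maps carry quasi-Monte Carlo points to mixture distributions, and they are most attractive when the number $J$ of components exceeds the number $N$ of points. We determine what they can achieve in this regime for scrambled Halton points and equally weighted mixtures of independent random components, with errors averaged over the components. A rate–distortion function bounds the error from below for every measurable or stochastic transport. For product-form components and coordinatewise integrands, the bound is asymptotically exact when $J$ grows exponentially with the dimension $d$ and $d^{1+\varepsilon}\le N\le J^{1/2-\varepsilon}$. For Gaussian mixtures with standard normal centres and fixed covariance $\sigma^2\mathrm{Id}_d$, we show that the ODE transport of Klebanov and Sullivan acts on the points like added white noise. In the same range of $N$, it is asymptotically optimal among all transports for estimating the mean, and its variance relative to Monte Carlo is $\sin^2\big((\arcsin J^{-1/d}-\arctan\sigma)_+\big)+o(1)$. In this range, a gain of more than a constant factor therefore requires $d^{-1}\log J$ to reach the Shannon capacity $\frac12\log(1+\sigma^{-2})$.

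**Keywords.** Quasi-Monte Carlo • transport maps • mixture distributions • rate–distortion theory

**2020 Mathematics Subject Classification.** 65C05 • 65D32 • 11K36 • 94A34

## 1. Introduction

Quasi-Monte Carlo (QMC) points are designed for a simple reference distribution $\mathbb P_{\rm ref}$. To integrate against a target $\mathbb P_{\rm tar}$, one can pass them through a map $T$ with $T_\sharp\mathbb P_{\rm ref}=\mathbb P_{\rm tar}$. Klebanov and Sullivan (2023) constructed such a map for mixtures, as the flow of an explicit ordinary differential equation (ODE). Their argument for it is that treating each component separately becomes useless once $J$ exceeds $N$, whereas a transport to the whole mixture might still converge faster than Monte Carlo (MC). They left the error analysis open. Two questions arise:

- How accurate are the transported points when $J>N$, particularly in high dimension?
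- Could some other transport do better?

Our main example is

$$\mathbb P_{\rm tar}=\frac1J\sum_{j=1}^J\mathcal N(a_j,\sigma^2\mathrm{Id}_d),\qquad a_j\overset{\rm iid}{\sim}\mathcal N(0,\mathrm{Id}_d),\tag{1.1}$$

with $\sigma>0$ fixed. The centres are those of the experiments of Klebanov and Sullivan, while the common covariance is that of a kernel density estimate. Estimate the mean of $\mathbb P_{\rm tar}$ from $N$ scrambled Halton points transported by their ODE, where $d^{1+\varepsilon}\le N\le J^{1/2-\varepsilon}$. With mean squared errors (MSE) averaged over the centres, we prove that

$$\frac{\text{MSE of transported QMC}}{\text{MSE of MC}}=\sin^2\Delta+O(d^{-c}),\qquad \Delta:=\big(\arcsin J^{-1/d}-\arctan\sigma\big)_+,\tag{1.2}$$

for some $c>0$. We also prove that, up to the error term, *no transport achieves a smaller ratio*. Competing maps may be discontinuous or stochastic, may depend on $N$, and may use infinitely many Halton coordinates. If $J$ is exponential in $d$ and only $O(d)$ coordinates are used, both statements extend to $N\le J^{1-\varepsilon}$.

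Formula (1.2) distinguishes three regimes, according to the size of $R=d^{-1}\log J$ relative to the capacity $\mathsf C=\frac12\log(1+\sigma^{-2})$ of the Gaussian channel.

- If $R\to0$, the ratio tends to $1/(1+\sigma^2)$. All the variance between components survives, as if the component had been drawn at random.
- If $R$ tends to a limit in $(0,\mathsf C)$, the ODE removes the largest possible share of that variance. The convergence rate is nevertheless exactly $N^{-1/2}$ over an exponentially long range of $N$.
- If $R\ge\mathsf C+\varepsilon$, we show that the QMC error bound for the mean, of order nearly $N^{-1}$, holds with a constant polynomial in $d$ up to exponentially large $N$.

The lower bound is an instance of a general theorem. For any law of the components and any square-integrable integrand, a rule that resolves far fewer than $J$ functions can exploit only about $\log J$ nats of information about the component that a point is sent to (Theorem 5.4). For product-form mixtures with exponentially many components and coordinatewise integrands, this restriction determines the optimal error (Theorem 5.5).

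**Remark 1.1.** The lower bounds concern the randomised rules of Definition 3.2. They make no claim about unrandomised or merely shifted points, or about importance weights. They also do not conflict with the experiments of Klebanov and Sullivan, whose high-dimensional examples have $J\le20$.

Section 2 reviews earlier work, Section 3 describes the quadrature rules, and Section 4 collects tools from information theory. The main results are in Section 5, followed by open questions in Section 6. The longer proofs are in Appendix A.

## 2. Related Work

Most analyses of transported QMC give sufficient conditions on a particular map. Basu and Owen (2016) study when composition yields finite Hardy–Krause variation. Liu (2024) obtains the rate $N^{-1+\varepsilon}$ under growth conditions, and Zeng and Chen (2026) and Chen and Yu (2026) study flow matching and diffusion maps. Such results describe a fixed problem as $N\to\infty$, and so do not address $J>N$. Cui et al. (2023) and Ho et al. (2025) allocate QMC points to individual components. Klebanov et al. (2026) apply the mixture transport in ensemble filtering.

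The closest lower bound known to us is due to Li et al. (2022). They show that no ordering of the particles improves the worst-case variance $N^{-1-2/d}$ of stratified resampling for Lipschitz integrands. Their input is one-dimensional and $d$ is fixed. We allow arbitrary maps and input dimensions, and obtain exact constants as $d\to\infty$. Note that in fixed dimension every probability measure has point sets of discrepancy $O(N^{-1+\varepsilon})$ (Aistleitner and Dick, 2014). The obstruction found here is thus a property of transporting scrambled points.

Several of our tools are borrowed.

- The variance formula for scrambled points is due to Owen (1997) and, in the Halton case, Owen and Pan (2023).
- The function $\mathcal D$ of Definition 5.1 is known from information-theoretic privacy (Yamamoto, 1983). Its Gaussian value appears in Rebollo-Monedero et al. (2010).
- Soft covering goes back to Wyner (1975), Han and Verdú (1993) and Hayashi (2006). Our use of it in Theorem 5.5 follows channel synthesis (Cuff, 2013).
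- The averaging of mutual information over the components in Lemma 5.3 is familiar from generalisation bounds (Bu et al., 2020).

For (1.1), the ODE map is a rescaled heat-flow map in the sense of Kim and Milman (2012). The critical time in our analysis is the collapse time found with methods of statistical physics by Biroli et al. (2024); see also Merhav et al. (2010). Our contribution is the link between these ideas and quadrature error, together with the resulting optimality theorem.

## 3. Transported Points and Their Variance

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$ norm, and logarithms are natural.

**Definition 3.1.** A *rule* on a standard probability space $(\Omega,\mathbb P_{\rm ref})$ consists of random points $U_1,\dots,U_N$, each with law $\mathbb P_{\rm ref}$. Let $\xi_1,\dots,\xi_N$ be uniform on $[0,1]$ and independent of each other and of the points. For square-integrable $g\colon\Omega\times[0,1]\to\mathbb R^m$, put

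$$\mathcal V_N(g):=N\,\mathbb E\Big|\frac1N\sum_{n=1}^Ng(U_n,\xi_n)-\mathbb E g(U_1,\xi_1)\Big|^2 .$$

A *transport* is a measurable map $T\colon\Omega\times[0,1]\to\mathbb R^d$ with $T(U_1,\xi_1)\sim\mathbb P_{\rm tar}$. Deterministic transports are those that ignore $\xi$.

The transported rule thus has MSE $\mathcal V_N(F\circ T)/N$ for an integrand $F$. For MC, $\mathcal V_N(g)$ is the variance of $g$. With $\bar g(u):=\int_0^1g(u,\xi)\,\mathrm d\xi$, conditioning on the points gives

$$\mathcal V_N(g)=\mathcal V_N(\bar g)+\|g-\bar g\|^2.\tag{3.1}$$

**Definition 3.2.** Let $0\le\eta<1$. A rule is *$(D,\eta)$-limited* if there is a subspace $V\subseteq L^2(\mathbb P_{\rm ref})$ of dimension at most $D$, with orthogonal projection $P$, such that

$$\mathcal V_N(g)\ge(1-\eta)\|g-Pg\|^2\qquad\text{for all }g\in L^2(\mathbb P_{\rm ref}).$$

Such a rule improves substantially on MC in at most $D$ directions. Operators will act on vector-valued functions coordinatewise. By (3.1), every $g$ as in Definition 3.1 then satisfies

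$$\mathcal V_N(g)\ge(1-\eta)\|g-P\bar g\|^2.\tag{3.2}$$

By *scrambled Halton points* we mean the first $N$ Halton points in $[0,1]^s$, where $1\le s\le\infty$. The bases $b_1<b_2<\cdots$ are the primes, and the coordinates receive independent nested uniform scrambles. We fix $\varepsilon\in(0,\frac12)$ and use the budget condition

$$N\le J^{1/2-\varepsilon},\qquad\text{or}\qquad N\le J^{1-\varepsilon}\ \text{ and }\ s\le\varepsilon^{-1}\log J.\tag{B}$$

**Proposition 3.3 (Scrambled Halton points).** *There is a bounded positive semidefinite operator $\Gamma$ on $L^2([0,1]^s)$ with $\mathcal V_N(g)=\langle g,\Gamma g\rangle$ and the following properties.*

1. *On functions of the coordinates in a finite set $\mathcal I$, the norm of $\Gamma$ is at most $\prod_{i\in\mathcal I}b_i/(b_i-1)$.*
2. *Under (B), there is a $\Gamma$-invariant subspace $V$ with $\dim V\le CJ^{1-c}$ such that $\Gamma-\mathrm{Id}$ has norm at most $CJ^{-c}$ on $V^\perp$. Here $C,c>0$ depend only on $\varepsilon$. In particular, the rule is $(CJ^{1-c},CJ^{-c})$-limited for large $J$.*
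3. *Let $g$ depend on $u_i$ only. Suppose that it is either monotone and bounded by $K$, or a $K$-Lipschitz function of the standard normal quantile of $u_i$. Then $\mathcal V_N(g)\le CK^2b_i\log(2N)/N$, with an absolute constant $C$.*

**Proof.** See Appendix A.1. ∎

The next example shows that the property in Definition 3.2 is not peculiar to Halton points.

**Example 3.4 (Randomly rotated points).** Let $e_1,\dots,e_N\in\mathbb S^{d-1}$ be any directions with $|e_n\cdot e_{n'}|\le\tau<1$ for $n\ne n'$. Let $U_n=Oe_n$ for a Haar-distributed orthogonal matrix $O$. Independent radii can be generated from the $\xi_n$.

The form $\mathcal V_N$ is diagonal with respect to spherical harmonics. In degree $k\ge1$ its eigenvalue is $N^{-1}\sum_{n,n'}P_k(e_n\cdot e_{n'})$. Here $P_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,z)^k$ is the normalised Gegenbauer polynomial, and $z$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. For $|t|\le\tau$,

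$$|P_k(t)|\le\big(\tfrac{1+\tau^2}2\big)^{k/2}+\mathbb P(z^2>\tfrac12).$$

Given $R>0$, let $V$ be spanned by the harmonics of degree at most $\beta d$, with $\beta>0$ so small that $\dim V\le e^{Rd/2}$. For some $c>0$ and all large $d$, the rule is then $(e^{Rd/2},e^{-cd})$-limited whenever $N\le e^{cd}$.

## 4. Tools from Information Theory: Background

We write $H$, $h$, $I$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy, and put $\gamma:=\mathcal N(0,\mathrm{Id}_d)$. Besides the chain rule, data processing and Pinsker's inequality, we use the following facts. The first three can be found in Cover and Thomas (2006).

- If $\theta_1,\dots,\theta_J$ are independent, then $\sum_jI(\theta_j;M)\le I(\theta_1,\dots,\theta_J;M)$.
- A random vector $G$ in $\mathbb R^n$ has $h(G)\le\frac n2\log(2\pi e\,\mathbb E|G|^2/n)$.
- If $a\sim\gamma$, then every random vector $S$ obeys Shannon's bound
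$$\mathbb E|a-S|^2\ge d\,e^{-2I(a;S)/d}.\tag{4.1}$$
- Every law $\pi$ on $\mathbb R^d$ satisfies $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$, where $W_2$ is the Wasserstein distance (Talagrand, 1996).

The next two lemmas are also standard, and we include their short proofs.

**Lemma 4.1 (Rounding).** *Let $G$ be a random element of an $n$-dimensional Euclidean space with $\mathbb E|G|^2\le\kappa^2$, and let $0<\delta\le1$. There is a discrete function $M$ of $G$ with $|M-G|\le\delta\kappa$ and $H(M)\le n\log(5/\delta)$.*

**Proof.** Round each coordinate to the nearest multiple of $2\delta\kappa/\sqrt n$. The resulting vector of integers has second moment at most $n/\delta^2$. Adding an independent uniform point of $[-\frac12,\frac12]^n$ produces a vector with differential entropy $H(M)$. Hence $H(M)\le\frac n2\log\big(2\pi e(\delta^{-2}+\frac1{12})\big)\le n\log(5/\delta)$. ∎

**Lemma 4.2 (Soft covering).** *Let $B$ have law $\pi$, and let its conditional law $\pi_\theta$ given $\theta$ have density $e^{\imath(\theta,\cdot)}$ with respect to $\pi$. For independent copies $\theta_1,\dots,\theta_J$ of $\theta$ and $0<\lambda\le1$,*

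$$\mathbb E\,\mathrm{KL}\Big(\frac1J\sum_j\pi_{\theta_j}\,\Big\|\,\pi\Big)\le\mathbb E\log\Big(1+\frac{e^{\imath(\theta,B)}}J\Big)\le\frac{\mathbb E e^{\lambda\imath(\theta,B)}}{\lambda J^\lambda}.$$

**Proof.** By symmetry, the left-hand side equals $\mathbb E\log\big(J^{-1}\sum_je^{\imath(\theta_j,B)}\big)$ with $B$ drawn from $\pi_{\theta_1}$. Given $(\theta_1,B)$, each summand with $j\ge2$ has mean one, so Jensen's inequality gives the first bound. The second follows from $\log(1+x)\le x^\lambda/\lambda$. ∎

## 5. Transport Maps to Random Mixtures

Let $\theta$ be a random parameter in a standard Borel space, and let $Y\in\mathbb R^d$ have conditional law $K_\theta$. For independent copies $\Theta=(\theta_1,\dots,\theta_J)$ of $\theta$, consider

$$\mathbb P_{\rm tar}=\frac1J\sum_{j=1}^JK_{\theta_j}.\tag{5.1}$$

A transport may depend on $\Theta$ in any jointly measurable way. It may also depend on $N$ and on the integrand. The randomness of the rule is independent of $\Theta$, and $\mathbb E\mathcal V_N$ denotes the average over $\Theta$.

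**Definition 5.1.** Let $F\colon\mathbb R^d\to\mathbb R^m$ satisfy $\kappa^2:=\mathbb E|F(Y)|^2<\infty$. For $L\ge0$, define

$$\mathcal D(L):=\inf\big\{\mathbb E|F(Y)-S|^2\ \big|\ I(\theta;S)\le L\big\},$$

where $S$ ranges over all random vectors jointly distributed with $(\theta,Y)$.

The function $\mathcal D$ is finite and non-increasing. It is convex, because mutual information is convex in the conditional law of $S$ given $\theta$. It is therefore continuous on $(0,\infty)$.

**Example 5.2.** For (1.1), we have $\theta=a$ and $Y=a+\sigma Z$ with independent $a,Z\sim\gamma$. If $F(y)=y$, then

$$\mathcal D(L)=d(1+\sigma^2)\sin^2\big((\arcsin e^{-L/d}-\arctan\sigma)_+\big).\tag{5.2}$$

To see this, regard random vectors as elements of $L^2$. Applying (4.1) to the multiples of $S$ shows that the lines spanned by $a$ and $S$ form an angle of at least $\arcsin e^{-L/d}$. The angle between $a$ and $Y$ is $\arctan\sigma$. The triangle inequality for angles gives the lower bound.

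For equality, put $\alpha=\min(\arccos e^{-L/d},\arctan\sigma^{-1})$ and project $Y$ onto $a\sin\alpha+Z\cos\alpha$. This vector has mutual information $-d\log\cos\alpha\le L$ with $a$.

### 5.1 A Lower Bound for All Transports

Given a transport $T$, draw $(U,\xi)\sim\mathbb P_{\rm ref}\otimes\mathrm{Unif}[0,1]$ independently of $\Theta$ and put $Y=T(U,\xi)$. Then draw a label $\nu\in\{1,\dots,J\}$ from the posterior law of the component given $(\Theta,Y)$.

Conditionally on $\Theta$, the point $Y$ has law $\mathbb P_{\rm tar}$. The pair $(\nu,Y)$ is therefore distributed as if $\nu$ had been drawn uniformly and $Y$ from $K_{\theta_\nu}$. In particular, $\nu$ is independent of $\Theta$, and $(\theta_\nu,Y)$ has the law of the original pair $(\theta,Y)$.

**Lemma 5.3.** *Every discrete function $M$ of $\Theta$ satisfies*

$$I(\theta_\nu;M,U)\le\log J+H(M)/J.$$

**Proof.** Since $\nu$ is uniform and independent of $\Theta$,

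$$I(\theta_\nu;M)\le I(\nu,\theta_\nu;M)=\frac1J\sum_jI(\theta_j;M)\le\frac{H(M)}J.$$

Since $U$ is independent of $\Theta$,

$$I(\theta_\nu;U\mid M)\le I(\Theta,\nu;U)=I(\nu;U\mid\Theta)\le\log J.$$

The chain rule completes the proof. ∎

**Theorem 5.4 (Information limit).** *Consider a mixture (5.1), an integrand as in Definition 5.1 and a $(D,\eta)$-limited rule. For every transport $T$ and every $0<\delta\le1$,*

$$\Big(\frac{\mathbb E\mathcal V_N(F\circ T)}{1-\eta}\Big)^{1/2}\ \ge\ \mathcal D\Big(\log J+\frac{mD}J\log\frac5\delta\Big)^{1/2}-\delta\kappa.$$

**Proof.** Let $g=F\circ T$, so that $\mathbb E\|g\|^2=\kappa^2$. The projection $P\bar g$ is an element of $V^m$ determined by $\Theta$. Lemma 4.1 gives a discrete function $M$ of $\Theta$, with values in $V^m$, such that

$$\|M-P\bar g\|\le\delta\kappa,\qquad H(M)\le mD\log(5/\delta).$$

Let $S$ be the value of the function $M$ at $U$. By Lemma 5.3, $I(\theta_\nu;S)\le\log J+H(M)/J$. Hence

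$$\mathcal D\big(\log J+H(M)/J\big)\le\mathbb E|F(Y)-S|^2=\mathbb E\|g-M\|^2 .$$

Now apply the triangle inequality and (3.2). ∎

### 5.2 Sharpness for Product-Form Mixtures

Suppose that $(\theta,Y)$ consists of $d$ independent copies of a fixed pair $(\vartheta,y)$ with $y\in\mathbb R$. This allows non-Gaussian centres, non-Gaussian kernels and random diagonal scalings. Let $F(Y)=(f(Y_i))_{i\le d}$ with $\mathbb Ef(y)^2<\infty$, and let $\mathcal D_1$ be the function of Definition 5.1 for $(\vartheta,y)$ and $f$.

**Theorem 5.5 (Optimal error).** *In this setting, let $d\to\infty$ with $d^{-1}\log J\to R\in(0,\infty)$. Use $N\ge d^{1+\varepsilon}$ scrambled Halton points in dimension $s\ge2d$, subject to (B). Then*

$$\inf_T\ \frac1d\,\mathbb E\mathcal V_N(F\circ T)\longrightarrow\mathcal D_1(R),$$

*where the infimum is over all transports, including stochastic ones.*

**Proof.** See Appendix A.2. ∎

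### 5.3 Optimality of the ODE Transport

We return to (1.1), with $d\ge2$. Put $\sigma_t=1-t+t\sigma$, and let $\rho_{j,t}$ be the density of $\mathcal N(ta_j,\sigma_t^2\mathrm{Id}_d)$. The ODE of Klebanov and Sullivan is

$$\dot x=\frac{\sum_j\rho_{j,t}(x)\big(a_j+(\sigma-1)(x-ta_j)/\sigma_t\big)}{\sum_j\rho_{j,t}(x)},\qquad t\in[0,1].\tag{5.3}$$

By their Theorem 5.1, its flow $\Phi_t$ pushes $\gamma$ forward to the density $J^{-1}\sum_j\rho_{j,t}$. We write $T^{\rm ODE}=\Phi_1$. When using this map we take $s=d$ and identify $(0,1)^d$ with $(\mathbb R^d,\gamma)$ through the coordinatewise normal quantile function.

With $\Delta$ from (1.2), define

$$\tilde T(x,w):=\sqrt{1+\sigma^2}\,(x\cos\Delta+w\sin\Delta).$$

We regard $\tilde T$ as a stochastic map, in which $w\sim\gamma$ is drawn afresh for each point. It does not involve the centres. In this subsection and its proofs, the constants $C,c>0$ depend only on $\sigma$ and $\varepsilon$ and may change from line to line.

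**Theorem 5.6 (The ODE transport acts as white noise).** *Let $X\sim\gamma$ be independent of the centres in (1.1).*

1. *Let $M$ be a discrete function of the centres with finite entropy. On an extended probability space there is $W\sim\gamma$, independent of $(M,X)$, such that*
$$\mathbb E|T^{\rm ODE}(X)-\tilde T(X,W)|^2\le C\big(d^{11/12}+H(M)/J\big).$$
2. *If $J\ge d$ and (B) holds with $s=d$, then scrambled Halton points satisfy, for every non-random 1-Lipschitz $F\colon\mathbb R^d\to\mathbb R^d$,*
$$\big|\mathbb E\mathcal V_N(F\circ T^{\rm ODE})-\mathcal V_N(F\circ\tilde T)\big|\le Cd^{1-c}.$$
3. *If $J\ge e^{\varepsilon d}(1+\sigma^{-2})^{d/2}$, then $\mathbb E|T^{\rm ODE}(X)-\sqrt{1+\sigma^2}\,X|^2\le Ce^{-cd}$.*

**Proof.** See Appendix A.3. ∎

**Corollary 5.7.** *For the mixture (1.1) and scrambled Halton points, the following hold.*

1. *If $N\ge d^{1+\varepsilon}$ and (B) holds with $s=d$, then*
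$$\mathbb E\mathcal V_N(T^{\rm ODE})=d(1+\sigma^2)\big(\sin^2\Delta+O(d^{-c})\big).$$
*More generally, let $f\colon\mathbb R\to\mathbb R$ be 1-Lipschitz, let $F(y)=(f(y_i))_{i\le d}$, and let $\hat f_k$ be the orthonormal Hermite coefficients of $f(\sqrt{1+\sigma^2}\,\cdot)$. Then*
$$d^{-1}\mathbb E\mathcal V_N(F\circ T^{\rm ODE})=\sum_{k\ge1}\hat f_k^2\,(1-\cos^{2k}\Delta)+O(d^{-c}).$$
2. *If $J\ge d$ and (B) holds for some $s\le\infty$, then every transport from $[0,1]^s$ satisfies*
$$\mathbb E\mathcal V_N(T)\ge d(1+\sigma^2)\big(\sin^2\Delta-Cd^{-c}\big).$$
3. *If $J\ge e^{\varepsilon d}(1+\sigma^{-2})^{d/2}$, then, for every $N$,*
$$\big(\mathbb E\mathcal V_N(T^{\rm ODE})/N\big)^{1/2}\le C\,\frac{d\sqrt{\log d\,\log(2N)}}N+C\,\frac{e^{-cd}}{\sqrt N}.$$

**Proof.** For part 1, note that $J\ge N\ge d$, and apply Theorem 5.6(2) and (3.1). Each coordinate of $\overline{F\circ\tilde T}$ is a Lipschitz function of one coordinate of $x$. Since $b_d=O(d\log d)$, Proposition 3.3(3) bounds the first term in (3.1) by

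$$Cd^2\log d\,\log(2N)/N=O(d^{1-c}).$$

By Mehler's formula, the second term is $d\sum_k\hat f_k^2(1-\cos^{2k}\Delta)$. The choice $f(y)=y$ gives the first display.

For part 2, use Theorem 5.4 with $m=d$ and $\delta=1/d$. By Proposition 3.3(2), $\eta=O(d^{-c})$ and the argument of $\mathcal D$ is $\log J+O(d^{1-c})$. The claim follows from (5.2), because $\arcsin$ is Hölder continuous. Bounded values of $d$ are absorbed into $C$.

For part 3, write $T^{\rm ODE}$ as the linear map $\sqrt{1+\sigma^2}\,x$ plus a remainder, and use that $\mathcal V_N^{1/2}$ is a seminorm. Proposition 3.3(3) handles the linear map. Theorem 5.6(3) handles the remainder, since $\|\Gamma\|\le C\log d$ by Proposition 3.3(1) and Mertens' theorem. ∎

The expected MC variance for the mean is $d(1+\sigma^2-J^{-1})$. Parts 1 and 2 therefore establish (1.2) and the optimality claimed after it.

## 6. Conclusion and Outlook

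For scrambled Halton points and random mixtures with many more components than points, we have bounded the error of every transport from below by a rate–distortion function. The bound is asymptotically attained for the product-form mixtures of Theorem 5.5. For the mean of the Gaussian mixture (1.1), in the range of Corollary 5.7, it is attained by the ODE of Klebanov and Sullivan. There, a more elaborate map cannot improve the leading-order error, and the rate remains $N^{-1/2}$ while $d^{-1}\log J$ stays a fixed amount below the channel capacity.

Several questions remain open. We do not know whether the exponent $1/2$ in (B) can be raised to $1$ for unrestricted input dimension. We have not determined how far the ODE is from optimal for anisotropic centres or unequal covariances, although Theorem 5.4 applies to both. Exact errors for unrandomised points and for sparse grids would require different arguments.

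## A. Supporting Technical Results

### A.1 Proof of Proposition 3.3

We first recall the results of Owen and Pan (2023, Section 2.3, Propositions 3 and 4, and Theorem 3). The space $L^2([0,1]^s)$ is the orthogonal sum of tensor-product Haar blocks. A block is specified by a finite set $\mathcal I$ of coordinates and levels $k_i\ge0$ for $i\in\mathcal I$. We label it by the integer

$$q=\prod_{i\in\mathcal I}b_i^{k_i+1}.$$

Its dimension is then Euler's totient $\varphi(q)$. If $g_q$ denotes the component of $g$ in this block, then $\mathcal V_N(g)=\sum_q\Gamma_q\|g_q\|^2$. Here $\Gamma_1=0$ and, for $q>1$,

$$\Gamma_q=\frac1N\sum_{n,n'=0}^{N-1}\ \prod_{i\in\mathcal I}\frac{b_i\mathbf 1[b_i^{k_i+1}\mid n-n']-\mathbf 1[b_i^{k_i}\mid n-n']}{b_i-1}.\tag{A.1}$$

Moreover, $0\le\Gamma_q\le\prod_{i\in\mathcal I}b_i/(b_i-1)$, and $\Gamma_q\le\min(1,q/N)$ if $q$ is a prime power. The expansion extends to $s=\infty$ by density, since $\mathcal V_N(g)\le N\|g\|^2$. This defines $\Gamma$ and proves part 1.

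*Part 2.* Let $A_e$ count the ordered pairs $n\ne n'$ in $\{0,\dots,N-1\}$ with $e\mid n-n'$. Then $A_e\le N^2/e$. The diagonal terms of (A.1) contribute $1$, and expanding the product in the other terms gives

$$\Gamma_q-1=\frac1{N\varphi(q)}\sum_{e\mid q}\mu(q/e)\,e\,A_e,$$

where $\mu$ is the Möbius function. If $q$ has $\omega(q)$ distinct prime factors, it follows that

$$|\Gamma_q-1|\le N\,2^{\omega(q)}/\varphi(q)\le CNq^{-1+\varepsilon/4}.$$

The last step holds because $2p/(p-1)\le p^{\varepsilon/4}$ for all but finitely many primes $p$. The constant does not depend on $s$.

Let $Q=J^{(1-\varepsilon)/2}$ in the first case of (B) and $Q=J^{1-\varepsilon/2}$ in the second. Let $V$ be the sum of the blocks with $q\le Q$. In both cases $N/Q\le J^{-\varepsilon/2}$, so $|\Gamma_q-1|\le CJ^{-\varepsilon/4}$ for $q>Q$.

In the first case, $\dim V\le Q^2=J^{1-\varepsilon}$. In the second, put $\beta=\varepsilon/4$. The number of labels $q\le Q$ is at most

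$$\sum_q(Q/q)^\beta=Q^\beta\prod_{i\le s}(1-b_i^{-\beta})^{-1}\le J^\beta\exp(Cs^{1-\beta})\le CJ^{\varepsilon/3}.$$

Hence $\dim V\le CJ^{1-\varepsilon/6}$.

*Part 3.* We claim that the squared distance from $g$ to the step functions on $n$ equal intervals is at most $CK^2/n$. If $g$ is monotone and bounded, this holds because its oscillations on the intervals sum to at most $2K$.

In the other case, $|g'(u)|\le CK/\min(u,1-u)$. The oscillation on the $j$th interval from either end is then $O(K/j)$ for $2\le j\le(n+1)/2$. On the first interval, $|g(u)-g(1/n)|\le CK\log(1/(nu))$ for $n\ge2$, so the conditional variance is $O(K^2)$. The last interval is symmetric, and the case $n=1$ is immediate. This proves the claim.

The component of $g$ with label $b_i^{k+1}$ thus has squared norm at most $CK^2b_i^{-k}$. Consequently,

$$\mathcal V_N(g)\le CK^2\sum_{k\ge0}\min(b_i^{-k},b_i/N)\le CK^2b_i\log(2N)/N.\qquad∎$$

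### A.2 Proof of Theorem 5.5

*Lower bound.* The coordinates $\vartheta_i$ of $\theta$ are independent, so $I(\theta;S)\ge\sum_iI(\vartheta_i;S_i)$. Convexity and monotonicity of $\mathcal D_1$ give $\mathcal D(L)\ge d\,\mathcal D_1(L/d)$. Apply Theorem 5.4 with $m=d$ and $\delta=1/d$. By Proposition 3.3(2), $\eta\to0$ and the argument of $\mathcal D$ is $d(R+o(1))$. The lower bound follows from the continuity of $\mathcal D_1$ at $R$.

*Upper bound.* Fix $\tau>0$. By continuity, there is a real random variable $S_0$, jointly distributed with $(\vartheta,y)$, such that

$$I(\vartheta;S_0)<R,\qquad\mathbb E(f(y)-S_0)^2<\mathcal D_1(R)+\tau.$$

After quantising, which does not increase mutual information, we may assume that $S_0$ takes finitely many values. Let $\pi$ be the law of $d$ independent copies of $S_0$.

Given $\Theta$, draw $\nu$ uniformly. Then draw $(Y,S')$ coordinatewise from the conditional law of $(y,S_0)$ given the corresponding coordinate of $\theta_\nu$. The conditional law of $Y$ given $\Theta$ is exactly $\mathbb P_{\rm tar}$, and

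$$\mathbb E|F(Y)-S'|^2<d(\mathcal D_1(R)+\tau).$$

The information density $\imath_0$ of $(\vartheta,S_0)$ is integrable and bounded above. Hence $\log\mathbb Ee^{\lambda\imath_0}=\lambda I(\vartheta;S_0)+o(\lambda)$, which is less than $\lambda R$ for some small $\lambda>0$. By Lemma 4.2, the expected relative entropy of the law of $S'$ given $\Theta$ with respect to $\pi$ tends to zero.

Pinsker's inequality and a maximal coupling now give a vector $S''$, with conditional law $\pi$ given $\Theta$, such that $\mathbb P(S''\ne S')\to0$. Since $S_0$ is bounded, $\mathbb E|S''-S'|^2=o(d)$.

Let $\psi$ be the quantile function of $S_0$, and put $G(u)=(\psi(u_{d+i}))_{i\le d}$. Define $T(u,\xi)$ by using $\xi$ to sample from the conditional law of $Y$ given $\Theta$ and $S''=G(u)$. This is a transport, and it uses only the Halton coordinates $d+1,\dots,2d$. Since $b_d/d\to\infty$,

$$\prod_{d<i\le2d}\frac{b_i}{b_i-1}\longrightarrow1 .$$

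Proposition 3.3(1) and (3.1) therefore yield

$$\big(\mathbb E\mathcal V_N(F\circ T)\big)^{1/2}\le\mathcal V_N(G)^{1/2}+(1+o(1))\big(\mathbb E|F(Y)-S''|^2\big)^{1/2}.$$

By Proposition 3.3(3) and $N\ge d^{1+\varepsilon}$, we have $\mathcal V_N(G)=o(d)$. Letting $d\to\infty$ and then $\tau\to0$ completes the proof. ∎

### A.3 Proof of Theorem 5.6

We view the flow as a curve on a sphere in the Hilbert space of square-integrable random vectors, with inner product $(A,B):=d^{-1}\mathbb E[A\cdot B]$. The expectation includes the centres. The curve hardly moves before a critical time, and its speed never exceeds one.

**Step 1: Angular time.** Let $\nu$ be a uniform label and let $Z\sim\gamma$, independent of each other and of the centres. Put $a=a_\nu$ and

$$B_\alpha=a\sin\alpha+Z\cos\alpha,\qquad B'_\alpha=a\cos\alpha-Z\sin\alpha .$$

Unconditionally, $a$ and $Z$ are independent standard normal vectors, so both $B_\alpha$ and $B'_\alpha$ have law $\gamma$. Define

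$$\alpha_1=\arctan\sigma^{-1},\qquad\alpha_*=\arccos J^{-1/d},\qquad\text{so that}\quad\Delta=(\alpha_1-\alpha_*)_+.$$

Write $(t,\sigma_t)=\ell_t(\sin\alpha,\cos\alpha)$ with $\ell_t>0$. As $t$ runs from $0$ to $1$, the angle $\alpha$ increases from $0$ to $\alpha_1$. Given the centres, the right-hand side of (5.3) is the conditional mean of the time derivative of $ta+\sigma_tZ=\ell_tB_\alpha$, given its value. It follows that $X_\alpha:=\Phi_t(X)/\ell_t$ solves

$$\partial_\alpha X_\alpha=u_\alpha(X_\alpha),\qquad u_\alpha(x):=\mathbb E[B'_\alpha\mid B_\alpha=x,\Theta].$$

Given $\Theta$, the vectors $X_\alpha$ and $B_\alpha$ have the same density $p_\alpha$. Thus $X_\alpha$ is a curve on the unit sphere from $X_0=X$ to $X_{\alpha_1}=T^{\rm ODE}(X)/\sqrt{1+\sigma^2}$. By Jensen's inequality, its speed $v(\alpha)$ satisfies

$$v(\alpha)^2=d^{-1}\mathbb E|u_\alpha(B_\alpha)|^2\le1.$$

**Step 2: Length of the curve.** Differentiating the Gaussian mixture gives $\nabla\log p_\alpha(x)=-\mathbb E[Z\mid B_\alpha=x,\Theta]/\cos\alpha$. Since $Z=B_\alpha\cos\alpha-B'_\alpha\sin\alpha$, we obtain

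$$\nabla\log(p_\alpha/\gamma)=u_\alpha\tan\alpha.$$

The continuity equation and integration by parts then give

$$\partial_\alpha\mathrm{KL}(p_\alpha\|\gamma)=\tan\alpha\int|u_\alpha|^2p_\alpha .$$

These operations are legitimate because $p_\alpha$ is a finite non-degenerate Gaussian mixture and $u_\alpha$ grows at most linearly. With $k(\beta):=\mathbb E\,\mathrm{KL}(p_\beta\|\gamma)$, we conclude that $\int_0^\beta v^2\tan\alpha\,\mathrm d\alpha=k(\beta)/d$ for $\beta\le\alpha_1$.

Put $\tau=(k(\beta)/d)^{1/3}$. On $[0,\tau]$, use $v\le1$. On the rest of $[0,\beta]$, use the Cauchy–Schwarz inequality and $\int_\tau^{\pi/2}\cot\alpha\,\mathrm d\alpha\le2/\tau$. This yields

$$\int_0^\beta v(\alpha)\,\mathrm d\alpha\le3\big(k(\beta)/d\big)^{1/3}.\tag{A.2}$$

The information density of $(a,B_\beta)$ is $-d\log\cos\beta+\frac12(|B_\beta|^2-|Z|^2)$. The Gaussian vectors $B_\beta\pm Z$ are independent, with covariances $2(1\pm\cos\beta)\mathrm{Id}_d$. The last term therefore has the law of $(G\cdot G')\sin\beta$ with independent $G,G'\sim\gamma$. Lemma 4.2 gives

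$$k(\beta)\le\mathbb E\log\Big(1+\frac{e^{(G\cdot G')\sin\beta}}{J\cos^d\beta}\Big)\le\frac{(1-\lambda^2)^{-d/2}}{\lambda\,(J\cos^d\beta)^\lambda},\qquad0<\lambda<1.\tag{A.3}$$

Under the hypothesis of part 3, $J\cos^d\alpha_1\ge e^{\varepsilon d}$. Taking $\lambda=\varepsilon/2$ gives $k(\alpha_1)\le2\varepsilon^{-1}e^{-\varepsilon^2d/4}$. Together with (A.2), this proves **part 3**.

In general, take $\beta=\min(\alpha_*,\alpha_1)$, so that $J\cos^d\beta\ge1$. The first bound in (A.3) gives $k(\beta)\le\log2+\sqrt d$. By (A.2), and since $v\le1$ on $[\beta,\alpha_1]$, the whole curve has length at most $\Delta+Cd^{-1/6}$. The angle between its endpoints is at most its length, so

$$(X,X_{\alpha_1})\ge\cos\Delta-Cd^{-1/6}.\tag{A.4}$$

If $\Delta=0$, this proves part 1 with any independent $W$. In Steps 3 and 4 we assume that $\Delta>0$.

**Step 3: Locating the starting point.** Now couple $(\nu,Z)$ with $X$ as in Section 5.1. That is, draw $\nu$ from its posterior law given the centres and $Y=T^{\rm ODE}(X)$, and put $Z=(Y-a_\nu)/\sigma$. The joint law of $(\Theta,\nu,Z)$ is unchanged, and now $X_{\alpha_1}=B_{\alpha_1}$.

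Lemma 5.3 with constant $M$ gives $I(a;X)\le\log J$. Applying (4.1) to the projection of $a$ onto $X$ shows that $(X,a)\le\sin\alpha_*$. Take the inner product of $X$ with the identity

$$B_{\alpha_*}\cos\alpha_1=B_{\alpha_1}\cos\alpha_*-a\sin\Delta .$$

By (A.4),

$$(X,B_{\alpha_*})\cos\alpha_1\ge\cos\Delta\cos\alpha_*-\sin\Delta\sin\alpha_*-Cd^{-1/6}=\cos\alpha_1-Cd^{-1/6}.$$

Since $\cos\alpha_1>0$ depends only on $\sigma$, we obtain

$$\mathbb E|X-B_{\alpha_*}|^2\le Cd^{5/6}.\tag{A.5}$$

**Step 4: The remainder is noise.** Define $W_1=(a-X\sin\alpha_*)/\cos\alpha_*$. Then $W_1-B'_{\alpha_*}=(B_{\alpha_*}-X)\tan\alpha_*$, and $\tan\alpha_*\le\sigma^{-1}$. Hence (A.5) gives

$$\mathbb E|W_1-B'_{\alpha_*}|^2\le Cd^{5/6},\qquad\mathbb E|W_1|^2\le d+Cd^{11/12}.\tag{A.6}$$

Division by $\cos\alpha_*=J^{-1/d}$ increases differential entropy by exactly $\log J$. Lemma 5.3 therefore yields

$$h(W_1\mid M,X)=h(a)-I(a;M,X)+\log J\ge\frac d2\log(2\pi e)-\frac{H(M)}J.$$

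Consequently,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W_1\mid M,X)\,\|\,\gamma\big)=\frac d2\log(2\pi)+\frac12\mathbb E|W_1|^2-h(W_1\mid M,X)\le Cd^{11/12}+\frac{H(M)}J.$$

Conditionally on $(M,X)$, couple $W_1$ optimally with $W\sim\gamma$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Then $W$ is independent of $(M,X)$, and Talagrand's inequality gives

$$\mathbb E|W-W_1|^2\le Cd^{11/12}+2H(M)/J.$$

Insert this bound, (A.5) and (A.6) into the identity $X_{\alpha_1}=B_{\alpha_*}\cos\Delta+B'_{\alpha_*}\sin\Delta$. This proves **part 1**.

**Step 5: The quadrature error.** We may assume that $F(0)=0$. Put

$$g_0=\overline{F\circ\tilde T},\qquad r=F\circ T^{\rm ODE}-g_0.$$

The function $g_0$ is non-random, and $\|g_0\|^2+\mathbb E\|r\|^2\le Cd$. By Proposition 3.3(1) and Mertens' theorem, $\|\Gamma\|\le C\log d$.

Let $P$ be the projection onto the subspace $V$ of Proposition 3.3(2). Apply Lemma 4.1 to $Pr\in V^d$ with $\delta=1/d$. Since $J\ge d$, the resulting $M$ satisfies

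$$\|M-Pr\|\le Cd^{-1/2},\qquad H(M)/J\le Cd^{1-c}.$$

Take $W$ from part 1 for this $M$, and put $\tilde r=F(\tilde T(X,W))-g_0(X)$. Then

$$\mathbb E[\tilde r\mid M,X]=0,\qquad\mathbb E|r(X)-\tilde r|^2\le Cd^{1-c}.$$

Both $(\Gamma g_0)(X)$ and $M(X)$ are functions of $(M,X)$, and so are orthogonal to $\tilde r$. The Cauchy–Schwarz inequality thus gives, with a smaller $c$,

$$\mathbb E\langle r,\Gamma g_0\rangle=O(d^{1-c}),\qquad\mathbb E\|Pr\|^2=\mathbb E\langle r,M\rangle+O(1)=O(d^{1-c}),$$

as well as $\mathbb E\|r\|^2=\mathbb E|\tilde r|^2+O(d^{1-c})$. Since $V$ is $\Gamma$-invariant,

$$\big|\langle r,\Gamma r\rangle-\|r\|^2\big|\le(1+\|\Gamma\|)\|Pr\|^2+CJ^{-c}\|r\|^2 .$$

Expanding $\langle g_0+r,\Gamma(g_0+r)\rangle$ and taking expectations, we find that

$$\mathbb E\mathcal V_N(F\circ T^{\rm ODE})=\mathcal V_N(g_0)+\mathbb E|\tilde r|^2+O(d^{1-c}).$$

By (3.1), the first two terms on the right sum to $\mathcal V_N(F\circ\tilde T)$. This proves **part 2**. ∎
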